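\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\BEC}{{\rm BEC}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\D}{\,{\rm d}}

\begin{document}

\title{Ordering Independently Fading Channels by the Error Rates of Binary Linear Codes and Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact word error rate of maximum likelihood decoding in Gaussian noise is shown to be convex in the signal to noise ratio of each real coordinate, for every binary linear code with antipodal signaling and every lattice, in any dimension. Hence, when the coordinates fade independently and the receiver knows the gains, the increasing concave order of the gains orders the error rates of all these constellations, and fading is never beneficial. For binary linear codes, the dependence on one coordinate is represented as a positive mixture of error rates of repetition codes of length two. This yields an order, strictly weaker than degradation, which compares all binary linear codes over a class of symmetric channels called unimodal. The class contains the Gaussian, fading and erasure channels, and on it the new order is the weakest such order that is preserved by mixing. In particular, for every binary linear code and at a given Bhattacharyya parameter, the unfaded channel is the best independently fading channel and the erasure channel is the worst. The Laplace transform order is shown to be insufficient, and convexity can fail for nonlinear codes.
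\end{abstract}

\section{Introduction}
Two fading channels are usually compared by averaging an error rate over their gain distributions. For a coded system the error rate of maximum likelihood (ML) decoding rarely has a usable formula, so an exact comparison must rest on structural properties such as convexity in the signal to noise ratio (SNR). The known properties of this kind are reviewed first.

Loyka, Kostina and Gagnon proved that the symbol error rate in additive white Gaussian noise (AWGN) is convex in dimensions one and two, so that fading cannot help there. In higher dimensions they obtained convexity above an SNR threshold \cite{loyka10,loyka13}. Rajan and Tepedelenlio\u{g}lu \cite{rajan} represented the error rate as a power of the SNR times a completely monotone (c.m.) function. For constellations of rank at most two they deduced that the Laplace transform (LT) order of the gains orders the average error rates, extending \cite{tep11}. These results concern a gain common to all coordinates. In that model convexity can fail from dimension three on, and an SNR threshold does not help, since the usual fading gains take arbitrarily small values.

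Coded systems are normally interleaved, and the standard model then gives each real coordinate its own independent gain. This is the case for binary codes \cite{caire} and for rotated lattices \cite{boutros}. In this model, union bounds are convex in each gain, and mutual information is concave in the gains \cite{payaro}. For the exact error rate the general tool is degradation \cite{ru}, which does not even compare Rayleigh fading with an unfaded channel of the same mean power. A related line of work transfers performance from the binary erasure channel (BEC) to other channels through the Bhattacharyya parameter $Z$. This was done for iterative decoding in \cite{khandekar}, and for ML decoding, with a loss in the parameter, in \cite{hss}. The recent paper \cite{sharp} shows that linear codes of rate $R$ which achieve capacity on the BEC have vanishing error rate on every symmetric channel with $Z<1-R$, and that this threshold is sharp.

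The present work takes up the question of \cite{rajan}, namely which order on fading distributions compares the error rates of multi-dimensional constellations, for independent gains. It is proved that the error rate of every binary linear code and every lattice is convex in the SNR of each real coordinate, with no restriction on dimension or SNR. The increasing concave order therefore compares all of them. For binary linear codes an integral representation is obtained, which gives convexity even in the Bhattacharyya parameter of each coordinate. It leads to a new order on channels, which is characterized exactly within a class that includes all fading channels. One consequence is the inequality
\begin{align}
\label{eq:intro}
\Pe(\text{AWGN})\leq \Pe(\text{independent fading})\leq \Pe(\BEC)
\end{align}
for every binary linear code, whenever the three channels have the same Bhattacharyya parameter. It holds at every block length, with no additional constants. The common source of these results is a reflection symmetry of the boundary between two decision regions, combined with Pr\'ekopa's theorem.

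Section \ref{sec:prelim} collects the background, and Section \ref{sec:model} fixes the model. The representation and the convexity theorems are stated in Section \ref{sec:main} and applied to the ordering of channels in Section \ref{sec:app}. Section \ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

Vectors are written in boldface. The density of $\mathcal{N}(0,x)$ is $\phi_x$, with $\phi=\phi_1$, and $Q$ is the standard Gaussian tail function. The unit mass at the origin is $\delta_0$. Logarithms are natural.

\section{Mathematical Preliminaries}
\label{sec:prelim}
\subsection{Complete Monotonicity and Log-Concavity}
A smooth function $f$ on $(0,\infty)$ is c.m. if $(-1)^kf^{(k)}\geq0$ for all $k\geq0$. By Bernstein's theorem, these are the Laplace transforms of nonnegative measures on $[0,\infty)$ \cite{schilling}. Pr\'ekopa's theorem \cite{prekopa} states that the marginals of an integrable log-concave function on $\R^n$ are log-concave. It is used in the following form.

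\begin{lem}
\label{lem:even}
Let $f$ be an integrable log-concave function on $\R^n$ and $\tau$ a nonzero linear form. Suppose that an orthogonal map $\sigma$ satisfies $f\circ\sigma=f$ and $\tau\circ\sigma=-\tau$. Then the image under $\tau$ of the measure with density $f$ has an even density which is nonincreasing on $[0,\infty)$.
\end{lem}
\begin{IEEEproof}
The marginal density is log-concave by Pr\'ekopa's theorem and even by symmetry. An even log-concave function is nonincreasing on $[0,\infty)$.
\end{IEEEproof}

\subsection{Stochastic Orders}
Let $X$ and $Y$ be positive random variables (RVs). The increasing concave order $X\leq_{\rm icv}Y$ means that $\E f(X)\leq\E f(Y)$ for all nondecreasing concave $f$ for which the expectations exist. The weaker LT order $X\leq_{\rm Lt}Y$ means that $\E e^{-\rho Y}\leq\E e^{-\rho X}$ for all $\rho>0$ \cite{shaked}. Both are integral orders, meaning that they are defined by inequalities linear in the two distributions. An integral order is preserved when both distributions are mixed in the same proportion with a third one.

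\subsection{Symmetric Channels}
Let $W$ be a symmetric channel with input $s=\pm1$, and take as its output $t$ one half of the log-likelihood ratio. By the symmetry condition \cite{ru}, there is an even measure $q_W$ on $\R$ such that the finite values of $t$ have law $e^{st}q_W({\rm d}t)$. With the remaining probability, $t$ is infinite and reveals $s$. Every even measure with $\int e^tq({\rm d}t)\leq1$ defines a channel in this way. The Bhattacharyya parameter is $Z(W)=q_W(\R)$. A \emph{mixture} of channels is obtained by choosing one at random and revealing the choice to the receiver, which averages the measures $q_W$.

The perfect channel has $q=0$, and $\BEC(\epsilon)$ has $q=\epsilon\delta_0$. The Gaussian channel $G_x$ of SNR $x$, and a family of test channels $U_a$, are given for $0<x,a<\infty$ by
\begin{align}
q_{G_x}({\rm d}t)=e^{-x/2}\phi_x(t)\D t,\qquad
q_{U_a}({\rm d}t)=\frac{{\rm d}t}{2\sinh a}\ \text{ on }[-a,a].
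\end{align}
At the endpoints, $G_0=U_0=\BEC(1)$, and $G_\infty=U_\infty$ is the perfect channel.

\begin{defn}
A symmetric channel $W$ is \emph{unimodal} if $q_W$ is the sum of a multiple of $\delta_0$ and a density which is nonincreasing in $|t|$.
\end{defn}
Cutting the density into horizontal layers, as in Khinchin's description of unimodal laws, shows that the unimodal channels are exactly the mixtures of the $U_a$, $0\leq a\leq\infty$. A fading channel with gain known at the receiver is a mixture of the $G_x$, so it is unimodal whatever the gain distribution may be. The BEC is the case of a gain taking the values $0$ and $\infty$. A binary symmetric channel with crossover probability in $(0,1/2)$ is not unimodal.

\section{System Model}
\label{sec:model}
A point $\vs$ of a constellation $\cS\subset\R^N$ is observed through
\begin{align}
\label{eq:model}
y_j=\sqrt{x_j}\,s_j+z_j,\qquad j=1,\ldots,N,
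\end{align}
where the $z_j$ are independent $\mathcal{N}(0,1)$ RVs, and the SNRs $\mathbf{x}=(x_1,\ldots,x_N)$ are known at the receiver. The ML decoder selects the nearest faded point, and $\Pe(\mathbf{x})$ is the probability that its decision differs from $\vs$. The $M$ points of a finite constellation are equiprobable. Under independent fading, $x_j=\rho X_j$ with independent gains $X_j$, and the average error rate is $\E\Pe(\rho\mathbf{X})$.

A \emph{lattice} is a nonzero discrete subgroup of $\R^N$, of any rank. Its error rate does not depend on the transmitted point, and is considered for $\mathbf{x}\in(0,\infty)^N$. A \emph{binary linear code} is a subgroup of $\{\pm1\}^N$ under coordinatewise multiplication.

The coordinates of a binary code may also be sent over independent symmetric channels $W_1,\ldots,W_N$. The error rate is then written $\Pe(W_1,\ldots,W_N)$, and $H(W_1,\ldots,W_N)$ denotes the conditional entropy of the codeword given the outputs. Let the $t_j$ be the outputs for independent uniform inputs, and put $L_{\vs}=\prod_j(1+s_j\tanh t_j)$. Then
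\begin{align}
\label{eq:cont}
\Pe=1-\frac1M\E\max_{\vs\in\cS}L_{\vs},\qquad
H=\frac1M\E\sum_{\vs\in\cS}L_{\vs}\ln\frac{\sum_{\vs'\in\cS}L_{\vs'}}{L_{\vs}}.
\end{align}
Both quantities are thus affine in each channel, and continuous under weak convergence of the laws of the $\tanh t_j$. In particular, they are continuous in the parameters of $G_x$ and $U_a$ on $[0,\infty]$.

\section{Error Rates of Linear Codes and Lattices}
\label{sec:main}
Throughout this section the channel of one coordinate varies, while the others are held fixed. This coordinate is taken to be the first.

\subsection{Binary Linear Codes}
Consider the repetition code of length two, with one coordinate sent over $W$ and the other over $U_a$. Its error rate is
\begin{align}
\label{eq:psi}
\psi_a(W):=\frac12\iint e^{-|t+\tau|}\,q_W({\rm d}t)\,q_{U_a}({\rm d}\tau),\qquad 0\leq a<\infty .
\end{align}
In particular, $\psi_0$ is the uncoded error rate. The representation theorem states that every linear code acts on one coordinate as a mixture of these codes.

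\begin{theorem}
\label{thm:rep}
Let $\cS$ be a binary linear code. Suppose that $W_2,\ldots,W_N$ have almost surely finite outputs and that $q_{W_2},\ldots,q_{W_N}$ have log-concave densities, as is the case for $G_x$ and $U_a$ with $0<x,a<\infty$. Then there is a nonnegative measure $\nu$ on $[0,\infty)$, of mass at most one, such that for every symmetric channel $W$,
\begin{align}
\label{eq:rep}
\Pe(W,W_2,\ldots,W_N)=\Pe(G_\infty,W_2,\ldots,W_N)+\int\psi_a(W)\,\nu({\rm d}a).
\end{align}
The same identity holds for $H$, with another nonnegative measure of possibly infinite mass.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:rep}.
\end{IEEEproof}

For Gaussian channels, complete monotonicity appears in the reciprocal of the SNR.

\begin{corollary}
\label{cor:cm}
Let $\cS$ be a binary linear code in \eqref{eq:model}, and fix $x_2,\ldots,x_N\in(0,\infty)$. As a function of $x=x_1$, the error rate satisfies $\Pe'\leq0$ and
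\begin{align}
\label{eq:cm}
\Pe''(x)+\tfrac12\Pe'(x)=x^{-3/2}e^{-x/2}f_{\rm cm}(1/x),
\end{align}
where $f_{\rm cm}$ is c.m. Consequently, for all $x_2,\ldots,x_N\in[0,\infty]$, it is a nonincreasing convex function of $x$, and a nondecreasing convex function of $e^{-x/2}\in[0,1]$.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:cm}.
\end{IEEEproof}

\subsection{Extension to Lattices}
A coordinate of a lattice can take infinitely many values, which may be dense in $\R$, so the reduction to a binary decision is no longer available. It is replaced by an exact formula for the second derivative.

Let $\cS=\{\vs_1,\ldots,\vs_M\}$ be any finite constellation, fix $x_2,\ldots,x_N\in(0,\infty)$, and let $x=x_1>0$. Denote the faded points by $\mathbf{c}_i$ and their Voronoi regions by $\mathcal{K}_i$. Let $v_{ik}$ be the absolute difference of the first coordinates of $\vs_i$ and $\vs_k$, and put
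\begin{align*}
d_{ik}=\|\mathbf{c}_i-\mathbf{c}_k\|,\qquad
\mathcal{F}_{ik}=(\mathcal{K}_i\cap\mathcal{K}_k)-\tfrac12(\mathbf{c}_i+\mathbf{c}_k).
\end{align*}
Thus $\mathcal{F}_{ik}$ is the common face of two regions, translated into a hyperplane through the origin. Let $\gamma$ denote the standard Gaussian measure on that hyperplane.

\begin{lem}
\label{lem:facet}
For every finite constellation, $\Pe$ has a locally absolutely continuous derivative in $x$, and
\begin{align}
\label{eq:first}
\Pe'(x)&=-\frac1M\sum_{i<k}\frac{v_{ik}^2}{2d_{ik}}\,\phi\!\left(\frac{d_{ik}}2\right)\gamma(\mathcal{F}_{ik}),\\
\label{eq:second}
\Pe''(x)&=\frac1M\sum_{i<k}\frac{v_{ik}^2}{4xd_{ik}}\,\phi\!\left(\frac{d_{ik}}2\right)\int_{\mathcal{F}_{ik}}\left(1-u_1^2+\frac{xv_{ik}^2}4\right)\gamma({\rm d}\mathbf{u}),
\end{align}
where \eqref{eq:second} holds for almost every $x$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:facet}.
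\end{IEEEproof}

Formula \eqref{eq:first} is a Gaussian counterpart of Csik\'os's formula for the volume of a union of balls \cite{csikos}. Although the faces change shape with $x$, their boundaries contribute nothing to \eqref{eq:second}. For a lattice the faces are centrally symmetric, and this determines the sign of each term.

\begin{theorem}
\label{thm:lattice}
For every lattice in $\R^N$, the error rate $\Pe(\mathbf{x})$ is nonincreasing and convex in each $x_j$ separately on $(0,\infty)^N$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lattice}.
\end{IEEEproof}

Joint convexity does not hold. For $\mathbb{Z}^3$ with $x_1=x_2=x_3=x$, the probability of correct decoding is $(1-2Q(\sqrt{x}/2))^3$, which is of order $x^{3/2}$ near zero.

\section{Applications}
\label{sec:app}
\subsection{Ordering of Fading Distributions}
\begin{theorem}
\label{thm:icv}
Let $\cS$ be a binary linear code or a lattice. Let $\mathbf{X}$ and $\mathbf{Y}$ each have independent positive finite components, with $X_j\leq_{\rm icv}Y_j$ for all $j$. Then
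\begin{align}
\E\Pe(\rho\mathbf{Y})\leq\E\Pe(\rho\mathbf{X}),\qquad\forall\rho>0.
\end{align}
In particular, $\Pe(\rho\,\E\mathbf{X})\leq\E\Pe(\rho\mathbf{X})$ when the gains have finite means.
\end{theorem}
\begin{IEEEproof}
Take $\mathbf{X}$ and $\mathbf{Y}$ independent, and replace $X_j$ by $Y_j$ for one $j$ at a time. Conditioned on the other gains, $-\Pe$ is bounded, nondecreasing and concave in the $j$th gain, by Corollary \ref{cor:cm} or Theorem \ref{thm:lattice}. The last statement follows since $X_j\leq_{\rm icv}\E X_j$.
\end{IEEEproof}

As an example, let $\Gamma_m$ be a standard gamma process, so that $\Gamma_m/m$ is a Nakagami-$m$ power gain of unit mean. For $m<m'$ one has $\E[\Gamma_m/m\mid\Gamma_{m'}]=\Gamma_{m'}/m'$, and Jensen's inequality gives $\Gamma_m/m\leq_{\rm icv}\Gamma_{m'}/m'$. Hence, under independent Nakagami fading, the error rate of every binary linear code and every lattice is nonincreasing in $m$ at every SNR. The same argument applies to the average of $L$ independent and identically distributed (i.i.d.) branch gains of finite mean. With maximal ratio combining at fixed mean received power, an additional branch never increases the error rate.

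For a common gain and rank above two, \cite{rajan} proposes the order defined by $\E X^pe^{-\rho X}\geq\E Y^pe^{-\rho Y}$ for all $\rho>0$, with a fixed $p>0$. That order gives no comparisons of this kind, because it relates only identically distributed RVs. To see this, let $r=\min(p,1)$ and $f(x)=(x/(1+x))^r$, which is a Bernstein function bounded by one. Both $x^{-p}f(x)$ and $x^{-p}(1-f(x))$ are c.m., which forces $\E f(X)=\E f(Y)$. Since $x^{-p}f(x)$ is the Laplace transform of a strictly positive density, all the defining inequalities are equalities, and the two laws coincide.

\subsection{An Order Weaker Than Degradation}
For binary linear codes, Theorem \ref{thm:rep} permits many more comparisons than convexity does.

\begin{defn}
For symmetric channels, $W\preceq W'$ if $\psi_a(W')\leq\psi_a(W)$ for all $0\leq a<\infty$.
\end{defn}

\begin{theorem}
\label{thm:order}
For unimodal channels $W$ and $W'$, the following are equivalent.
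\begin{itemize}
\item[(i)] $W\preceq W'$.
\item[(ii)] For every binary linear code and every assignment of unimodal channels to its coordinates, replacing one copy of $W$ by $W'$ does not increase $\Pe$.
\item[(iii)] For every unimodal $V$ and every $0<\epsilon\leq1$, no binary linear code has a larger error rate over the memoryless channel $(1-\epsilon)V+\epsilon W'$ than over $(1-\epsilon)V+\epsilon W$.
\end{itemize}
When these hold, (ii) and (iii) also hold for the conditional entropy $H$.
\end{theorem}
\begin{IEEEproof}
Assume (i). If the other coordinates use channels $U_{a_j}$ with $0<a_j<\infty$, then (ii) follows from Theorem \ref{thm:rep}, for both $\Pe$ and $H$. By \eqref{eq:cont}, the inequality extends to $a_j\in[0,\infty]$ by continuity, and then to all unimodal channels by averaging. To obtain (iii) from (ii), expand the mixture on each coordinate and replace the copies of $W$ one at a time. Finally, apply (iii) to the repetition code of length two, with $V=U_a$. The difference of the two error rates is $2\epsilon(\psi_a(W')-\psi_a(W))+O(\epsilon^2)$, which gives (i).
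\end{IEEEproof}

The case $\epsilon=1$ shows that $\preceq$ orders the error rates of all binary linear codes over memoryless unimodal channels. Any other relation on unimodal channels which does so and is preserved by mixing implies $\preceq$. In particular, $\preceq$ is the weakest integral order with this property.

If $W$ is a degraded version of $W'$, then $W\preceq W'$, because $\psi_a$ is the error rate of an optimal decoder. The converse is false. By Theorem \ref{thm:icv}'s Jensen argument applied to the convex functions $\psi_a(G_x)$, Rayleigh fading of mean SNR $x$ lies below $G_x$ in the order $\preceq$. It is not a degraded version of $G_x$, since its likelihood ratio has infinite moments of high order, whereas that of $G_x$ has none.

For fading channels the order is explicit. By \eqref{eq:psider} below, the channel with SNR $\rho X$ lies below the one with SNR $\rho Y$ if and only if $\E g_a(\rho Y)\leq\E g_a(\rho X)$ for all $a>0$, where
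\begin{align}
g_a(x)=\int_x^\infty e^{-u/2}\erf\!\left(\frac{a}{\sqrt{2u}}\right){\rm d}u .
\end{align}
Imposed for all $\rho$, this condition follows from $X\leq_{\rm icv}Y$, and it implies $X\leq_{\rm Lt}Y$ as $a\to\infty$.

\subsection{The Best and the Worst Fading Distributions}
Given $Z_1,\ldots,Z_N\in[0,1]$, erase coordinate $j$ with probability $Z_j$, independently. Let $K$ be the dimension of the subcode whose words equal $1$ on all unerased coordinates. The error rate over these erasure channels is $1-\E2^{-K}$.

\begin{theorem}
\label{thm:sandwich}
Let $\cS$ be a binary linear code. For independent gains $X_j\in[0,\infty]$, put $Z_j=\E e^{-\rho X_j/2}$. Then
\begin{align}
\label{eq:sandwich}
\Pe(-2\ln Z_1,\ldots,-2\ln Z_N)\;\leq\;\E\Pe(\rho\mathbf{X})\;\leq\;1-\E2^{-K}.
\end{align}
The lower bound is attained by constant gains, and the upper bound by gains in $\{0,\infty\}$. More generally, $\Pe(W_1,\ldots,W_N)\leq1-\E2^{-K}$ for all unimodal channels with $Z(W_j)=Z_j$.
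\end{theorem}
\begin{IEEEproof}
The lower bound is Jensen's inequality in each variable $e^{-\rho X_j/2}$, by Corollary \ref{cor:cm}. The integral of $e^{-|t+\tau|}$ against $q_{U_a}({\rm d}\tau)$ is largest at $t=0$. Hence \eqref{eq:psi} does not decrease when all the mass of $q_W$ is moved to the origin, that is, $\BEC(Z(W))\preceq W$. The upper bounds follow from Theorem \ref{thm:order}(ii), applied to each coordinate in turn.
\end{IEEEproof}

This proves \eqref{eq:intro}. For example, under i.i.d. Rayleigh fading of mean SNR $\rho$, every binary linear code performs no better than on the AWGN channel of SNR $2\ln(1+\rho/2)$, and no worse than on $\BEC(2/(2+\rho))$.

The quantity $-2\ln Z_j$ is the exponential effective SNR used in system level simulation \cite{eesm}, with its theoretical constant for antipodal signaling. Thus, for binary linear codes with independent gains and ML decoding, that approximation never overestimates the error rate. The upper bound can be estimated by rank computations, without an ML decoder for the noisy channel. Since $1-2^{-K}\leq(2^K-1)/2$, it is at most half of the Bhattacharyya union bound. Its asymptotic consequence for codes that achieve capacity on the BEC is already contained in \cite{sharp}, where it is proved for all symmetric channels. On unimodal channels, Theorem \ref{thm:sandwich} transfers the error probability itself, and with it every finite length upper bound and error exponent known for a code on the BEC.

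The last result shows that neither the LT order nor arbitrary binary codes can be admitted in Theorem \ref{thm:icv}.

\begin{theorem}
\label{thm:neg}
(a) There are a single parity check code and positive gains $X\leq_{\rm Lt}Y$ of equal means such that, at $\rho=1$, the error rate under i.i.d. gains distributed as $Y$ is strictly larger than under i.i.d. gains distributed as $X$.

(b) There are a nonlinear binary code and SNRs $x_2,\ldots,x_N$ for which $\Pe$ is not convex in $x_1$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:neg}.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conc}
The ML error rate of a binary linear code or a lattice has been shown to be convex in the SNR of each real coordinate. Under independent fading, the increasing concave order therefore compares these constellations in every dimension. For binary linear codes over unimodal channels, the comparison of all codes reduces to a one-parameter family of repetition codes. This identifies the extremal fading distributions at a given Bhattacharyya parameter.

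Several questions are not settled here. The first is convexity when two real coordinates share a gain, as for a complex symbol without component interleaving. For three coordinates it fails. The necessity in Theorem \ref{thm:order} uses the channels $U_a$, which are not fading channels, so a weaker order might suffice when only fading channels are allowed. Bit error rates and finite subsets of lattices are not covered by the ordering results.

\appendices
\section{Proof of Theorem \ref{thm:rep}}
\label{app:rep}
Let $\cS_\pm=\{\vs\in\cS:s_1=\pm1\}$. If $\cS_-$ is empty, the first output is irrelevant and the zero measure can be used. Assume otherwise. Write $\vt=(t_2,\ldots,t_N)$, and let $w(\vt)$ be the product of the densities of $q_{W_2},\ldots,q_{W_N}$. It is log-concave and even in each coordinate. Put
\begin{align*}
\ell_{\vs}(\vt)=\sum_{j\geq2}s_jt_j,\qquad
\lambda_\pm=\max_{\vs\in\cS_\pm}\ell_{\vs},\qquad
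\tau=\frac{\lambda_+-\lambda_-}2 .
\end{align*}
Given $\vs$, the vector $\vt$ has density $we^{\ell_{\vs}}$. The first output is finite with probability $\theta=\int e^{\pm t}q_W({\rm d}t)$, so
\begin{align*}
M(1-\Pe)=\int w\left[\int\max\left(e^{\lambda_++t},e^{\lambda_--t}\right)q_W({\rm d}t)+(1-\theta)\left(e^{\lambda_+}+e^{\lambda_-}\right)\right]{\rm d}\vt .
\end{align*}
The maximum of two numbers is their sum minus their minimum, and here the minimum is $e^{(\lambda_++\lambda_-)/2}e^{-|t+\tau|}$. Let $p$ be the image under $\tau$ of the finite measure $we^{(\lambda_++\lambda_-)/2}\D\vt$. We obtain
\begin{align}
\label{eq:ext}
\Pe(W,W_2,\ldots,W_N)-\Pe(G_\infty,W_2,\ldots,W_N)=\frac1M\iint e^{-|t+\tau|}\,q_W({\rm d}t)\,p({\rm d}\tau).
\end{align}

We now show that $p$ is even and unimodal. If $(-1,1,\ldots,1)\in\cS$, then $\lambda_+=\lambda_-$ and $p$ is a multiple of $\delta_0$. Otherwise, for $\vs\in\cS_+$ and $\vs'\in\cS_-$, consider the convex cone
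\begin{align*}
\mathcal{R}_{\vs,\vs'}=\{\vt:\ell_{\vs}=\lambda_+,\ \ell_{\vs'}=\lambda_-\}.
\end{align*}
These cones partition $\R^{N-1}$ up to a null set. The contribution of one cone to $p$ is the image of the density
\begin{align*}
f=w\,e^{(\ell_{\vs}+\ell_{\vs'})/2}\ \text{ on }\mathcal{R}_{\vs,\vs'},\qquad f=0\ \text{ elsewhere},
\end{align*}
under the nonzero linear form $(\ell_{\vs}-\ell_{\vs'})/2$. The function $f$ is log-concave.

By linearity of the code, the coordinatewise product $\mathbf{b}=\vs\vs'$ lies in $\cS_-$. Multiplication by $\mathbf{b}$ exchanges $\cS_+$ with $\cS_-$, and $\vs$ with $\vs'$. The orthogonal map $\sigma\vt=(b_jt_j)_{j\geq2}$ preserves $w$, and $\ell_{\mathbf{e}}\circ\sigma=\ell_{\mathbf{eb}}$ for every codeword $\mathbf{e}$. It therefore exchanges $\lambda_+$ with $\lambda_-$, and $\ell_{\vs}$ with $\ell_{\vs'}$. Hence it preserves $f$ and negates the linear form. By Lemma \ref{lem:even}, each cone contributes an even density which is nonincreasing in $|\tau|$, and the same holds for their sum.

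In both cases, cutting into layers gives $p=\int q_{U_a}\,\mu({\rm d}a)$ for a nonnegative measure $\mu$ on $[0,\infty)$. Its mass is $\int e^\tau p({\rm d}\tau)=\int we^{\lambda_+}\D\vt\leq M/2$. Substitution in \eqref{eq:ext} gives \eqref{eq:rep}, with $\nu=2\mu/M$.

For the entropy, we use the classical device of turning a sum into a maximum by Gumbel perturbations. By the chain rule, $H(W,W_2,\ldots,W_N)-H(G_\infty,W_2,\ldots,W_N)$ is the conditional entropy of $s_1$ given all the outputs, which equals
\begin{align}
\label{eq:ent}
\frac1M\iint w\,\eta\left(A_+e^{t},A_-e^{-t}\right)q_W({\rm d}t)\D\vt,\qquad A_\pm=\sum_{\vs\in\cS_\pm}e^{\ell_{\vs}},
\end{align}
where $\eta(A,B)=(A+B)\ln(A+B)-A\ln A-B\ln B$. For independent unit exponential RVs $E_\pm$,
\begin{align*}
\E\min\left(\frac{A}{E_+},\frac{B}{E_-}\right)=\int_0^\infty(1-e^{-Av})(1-e^{-Bv})\frac{{\rm d}v}{v^2}=\eta(A,B).
\end{align*}
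Let $\xi_{\vs}$, $\vs\in\cS$, be independent with the log-concave density $\exp(-\xi-e^{-\xi})$. For fixed $\vt$, the two maxima of $e^{\ell_{\vs}+\xi_{\vs}}$ over $\cS_\pm$ have the joint law of $A_\pm/E_\pm$. Thus \eqref{eq:ent} equals the right side of \eqref{eq:ext}, with $p$ now defined on the space of $(\vt,\boldsymbol{\xi})$. Here $\ell_{\vs}$ is replaced by $\ell_{\vs}+\xi_{\vs}$, and $w$ is multiplied by the density of $\boldsymbol{\xi}$. The new $p$ is finite, because $\E E_\pm^{-1/2}<\infty$. The cone argument applies with $\sigma$ extended by $(\sigma\boldsymbol{\xi})_{\mathbf{e}}=\xi_{\mathbf{eb}}$, and the linear forms are now always nonzero. Cutting into layers completes the proof.

\section{Proof of Corollary \ref{cor:cm}}
\label{app:cm}
Direct integration gives
\begin{align*}
\int e^{-|t+\tau|}q_{G_x}({\rm d}t)=e^{\tau}Q\!\left(\frac{x+\tau}{\sqrt x}\right)+e^{-\tau}Q\!\left(\frac{x-\tau}{\sqrt x}\right),
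\end{align*}
and hence
\begin{align}
\label{eq:heat}
\frac{\partial}{\partial x}\int e^{-|t+\tau|}q_{G_x}({\rm d}t)=-e^{-x/2}\phi_x(\tau).
\end{align}
Integrating over $\tau$, we get
\begin{align}
\label{eq:psider}
-e^{x/2}\frac{{\rm d}}{{\rm d}x}\psi_a(G_x)=\frac{\erf(a/\sqrt{2x})}{4\sinh a},
\end{align}
where the value at $a=0$ is the limit. The right side and its derivative in $x$ are bounded uniformly in $a$ on compact subsets of $x>0$. We may therefore differentiate \eqref{eq:rep} twice under the integral. This gives $\Pe'\leq0$, and \eqref{eq:cm} with
\begin{align*}
f_{\rm cm}(u)=\frac1{4\sqrt{2\pi}}\int\frac{a}{\sinh a}\,e^{-a^2u/2}\,\nu({\rm d}a).
\end{align*}
In particular, $\Pe''\geq-\Pe'/2\geq0$. With $\zeta=e^{-x/2}$, the second derivative of $\Pe$ in $\zeta$ is $4\zeta^{-2}(\Pe''+\Pe'/2)\geq0$. The SNR values $0$ and $\infty$ follow by continuity.

\section{Proof of Lemma \ref{lem:facet}}
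\label{app:facet}
We first treat weighted points on a line, and then integrate over the remaining coordinates.

For $\alpha_1<\cdots<\alpha_n$ and weights $m_i>0$, let
\begin{align}
\label{eq:line}
h_x(y)=\max_im_i\phi(y-\sqrt x\,\alpha_i),\qquad \Omega(x)=\int h_x(y)\D y .
\end{align}
The indices which attain the maximum on an interval of $y$ are the vertices of the upper convex hull of the points $(\alpha_i,\ln m_i-x\alpha_i^2/2)$. They occur in increasing order. Any three of these points are collinear for at most one $x$, so the list of such indices changes at only finitely many $x$. Call $i<k$ adjacent if they are consecutive in the list, and let $y_{ik}$ be the point where their terms cross. Differentiating under the integral and integrating over each interval gives
\begin{align}
\label{eq:omega1}
\Omega'(x)=\sum_{i<k\ {\rm adjacent}}T_{ik},\qquad T_{ik}=\frac{\alpha_k-\alpha_i}{2\sqrt x}\,m_i\phi(y_{ik}-\sqrt x\,\alpha_i).
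\end{align}

This expression is continuous even where the list changes. Indeed, it is the integral of $h_x/(2\sqrt x)$ against the Stieltjes measure of the step function $y\mapsto\alpha_{i(y)}$, where $i(y)$ is the maximizing index. As $x$ approaches any positive value, these monotone step functions converge almost everywhere and have the same total increase. Their measures therefore converge weakly, while $h_x$ converges uniformly. Thus $\Omega'$ is continuous and piecewise smooth.

Put $v=\alpha_k-\alpha_i$. The offset of the crossing from the midpoint is
\begin{align*}
u=y_{ik}-\frac{\sqrt x(\alpha_i+\alpha_k)}2=\frac{\ln(m_i/m_k)}{v\sqrt x},
\end{align*}
and $T_{ik}=\frac{v}{2\sqrt x}\sqrt{m_im_k}\,\phi(u)e^{-xv^2/8}$. Logarithmic differentiation gives, for all but finitely many $x$,
\begin{align}
\label{eq:omega2}
\Omega''(x)=\sum_{i<k\ {\rm adjacent}}T_{ik}\,\frac{u^2-1-xv^2/4}{2x}.
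\end{align}

Now write $\mathbf{c}_i=(\sqrt x\,\alpha_i,\mathbf{c}_i')$. For $\mathbf{y}'\in\R^{N-1}$, let $m_i$ be the standard Gaussian density at $\mathbf{y}'-\mathbf{c}_i'$. Among indices with the same $\alpha_i$, keep the one of largest weight, which is unique for almost every $\mathbf{y}'$. Then $M(1-\Pe(x))$ is the integral of $\Omega(x)$ over $\mathbf{y}'$.

For fixed $x$ and almost every $\mathbf{y}'$, the line $\R\times\{\mathbf{y}'\}$ avoids the faces of codimension at least two and the facets parallel to it. Its crossings are then exactly its intersections with the other facets. On the bisector of $\mathbf{c}_i$ and $\mathbf{c}_k$, the measure ${\rm d}\mathbf{y}'$ is $\sqrt x\,v_{ik}/d_{ik}$ times surface measure. At the point $\mathbf{u}+(\mathbf{c}_i+\mathbf{c}_k)/2$ of the bisector, the Gaussian density centered at $\mathbf{c}_i$ equals $\phi(d_{ik}/2)$ times the density of $\gamma$ at $\mathbf{u}$. Hence $u=u_1$ and
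\begin{align}
\label{eq:change}
T_{ik}\D\mathbf{y}'=\frac{v_{ik}^2}{2d_{ik}}\,\phi\!\left(\frac{d_{ik}}2\right)\gamma({\rm d}\mathbf{u}).
\end{align}
Applying \eqref{eq:change} to all pairs with $v_{ik}>0$ and to their entire bisectors shows that the integrals of $|\Omega'|$ and $|\Omega''|$ over $\mathbf{y}'$ are locally bounded in $x$. By Fubini's theorem, the identities $\Omega(x')-\Omega(x)=\int_x^{x'}\Omega'$ and $\Omega'(x')-\Omega'(x)=\int_x^{x'}\Omega''$ may be integrated over $\mathbf{y}'$. Together with \eqref{eq:omega1}--\eqref{eq:change}, they give the lemma.

\section{Proof of Theorem \ref{thm:lattice}}
\label{app:lattice}
Fix $x_2,\ldots,x_N$, and let $x=x_1$ range over a compact interval $\mathcal{J}\subset(0,\infty)$.

The map $\mathbf{y}\mapsto\mathbf{c}_i+\mathbf{c}_k-\mathbf{y}$ preserves the faded lattice and exchanges $\mathbf{c}_i$ with $\mathbf{c}_k$. Thus every translated face $\mathcal{F}$ of the lattice is convex and satisfies $\mathcal{F}=-\mathcal{F}$. We claim that
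\begin{align}
\label{eq:var}
\int_{\mathcal{F}}(1-u_1^2)\,\gamma({\rm d}\mathbf{u})\geq0 .
\end{align}
This is clear if $u_1$ vanishes on the hyperplane. Otherwise $u_1=\kappa T$, where $0<\kappa\leq1$ and $T$ is a linear form with a standard Gaussian law under $\gamma$. The Gaussian measure $g(t)$ of the section of $\mathcal{F}$ at $T=t$ is even, and is log-concave by Pr\'ekopa's theorem. Hence $(1-t^2)(g(t)-g(1))\geq0$ for all $t$. Since $\E(1-T^2)=0$, it follows that $\E(1-T^2)g(T)\geq0$, which implies \eqref{eq:var}.

It remains to pass from finite constellations to the lattice. A lattice vector which defines a Voronoi facet has length at most twice the covering radius within the span. This radius is bounded for $x\in\mathcal{J}$. Therefore one finite set $\mathcal{V}\subset\cS$ defines, after fading, the Voronoi region of the origin for all $x\in\mathcal{J}$.

Let $\cS_R$ consist of the lattice points of norm at most $R$, and let $P_R$ be its error rate. Call $\vs\in\cS_R$ inner if $\vs+\mathcal{V}\subset\cS_R$. The fraction $\epsilon_R$ of points which are not inner tends to zero. An inner point has the same region, and the same faces, in $\cS_R$ as in $\cS$. In particular, $P_R\to\Pe$ on $\mathcal{J}$.

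Apply Lemma \ref{lem:facet} to $\cS_R$. By \eqref{eq:var}, each term of \eqref{eq:second} which involves an inner point is nonnegative. Since $xv_{ik}^2\leq d_{ik}^2$ and $\int u_1^2\,\gamma({\rm d}\mathbf{u})\leq1$, every other term is at least $-d_{ik}\phi(d_{ik}/2)/(4x^2)$. For fixed $i$, the sum of the magnitudes of these bounds over the whole lattice is at most a constant $C$, uniformly on $\mathcal{J}$. Hence $P_R''\geq-C\epsilon_R$ almost everywhere, and $P_R(x)+C\epsilon_Rx^2/2$ is convex on $\mathcal{J}$. Moreover, $P_R$ is nonincreasing by \eqref{eq:first}. Letting $R\to\infty$ proves the theorem.

\section{Proof of Theorem \ref{thm:neg}}
\label{app:neg}
(a) Take the single parity check code of length $n+1$, with $x_2=\cdots=x_{n+1}=r$, and compute the measure $p$ of Appendix \ref{app:rep}. Outside the first coordinate, the two maximizing words differ only at the index $j$ for which $|t_j|$ is smallest. By symmetry, it suffices to take $\vs=(1,\ldots,1)$. The cone is then $\{t_i\geq|t_j|\text{ for all }i\neq1,j\}$, and $\tau=t_j$. Thus $p$ has a density proportional to
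\begin{align*}
\phi_r(\tau)\left[1-Q\!\left(\frac{r-|\tau|}{\sqrt r}\right)\right]^{n-1}.
\end{align*}
Let $n=\lceil1/(100\,Q(\sqrt r))\rceil$ and $r\to\infty$. Since $Q(\sqrt r-|\tau|/\sqrt r)/Q(\sqrt r)\to e^{|\tau|}$,
\begin{align*}
p(\tau)/p(0)\to\exp\left(-(e^{|\tau|}-1)/100\right).
\end{align*}
If the Fourier transform $\hat p$ were nonnegative, then $1-\cos2\theta\leq4(1-\cos\theta)$ would give $p(0)-p(2\tau)\leq4(p(0)-p(\tau))$. At $\tau=\ln10$ this fails for large $r$, because $1-e^{-0.99}>4(1-e^{-0.09})$. Fix such an $r$, so that $\hat p$ is negative on an interval. By \eqref{eq:ext} and \eqref{eq:heat},
\begin{align*}
-\Pe'(x)=\frac1{2\pi M}\int\hat p(\omega)\,e^{-x(1+\omega^2)/2}\D\omega .
\end{align*}
Bernstein's theorem and uniqueness of the Laplace transform show that $-\Pe'$ is not c.m. Hence $(-1)^k\Pe^{(k)}(x_0)<0$ for some $x_0>0$ and some $k$, with $k\geq3$ by Corollary \ref{cor:cm}. For small $h>0$ it follows that
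\begin{align}
\label{eq:diff}
\sum_{i=0}^k(-1)^i\binom ki\Pe(x_0+ih)<0 .
\end{align}

Let $A$ equal $x_0+ih$ with probability $2^{1-k}\binom ki$ for even $i$, and define $B$ in the same way for odd $i$. These RVs have equal means, and
\begin{align*}
\E e^{-\rho A}-\E e^{-\rho B}=2^{1-k}e^{-\rho x_0}(1-e^{-\rho h})^k\geq0 .
\end{align*}
Thus $A\leq_{\rm Lt}B$, while $\E\Pe(A)<\E\Pe(B)$ by \eqref{eq:diff}. Let $X$ be distributed as $A$ with probability $\epsilon$ and equal $r$ otherwise, and define $Y$ from $B$ likewise. Then $X\leq_{\rm Lt}Y$ and $\E X=\E Y$. The code is invariant under all permutations of its coordinates, so for i.i.d. gains
\begin{align*}
\E\Pe(\mathbf{X})-\E\Pe(\mathbf{Y})=(n+1)\epsilon\left[\E\Pe(A)-\E\Pe(B)\right]+O(\epsilon^2).
\end{align*}
This is negative for small $\epsilon$.

(b) Take the code of length $n+1$ consisting of $(1,\ldots,1)$ and all $2^n$ words which begin with $-1$. Let $x_2=\cdots=x_{n+1}=n^{-2}$. With $y_2,\ldots,y_{n+1}$ independent standard Gaussian RVs,
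\begin{align*}
M(1-\Pe(x))=e^{-1/(2n)}\,\E\int\max\left(e^{\frac1n\sum_{j\geq2}y_j}\phi(y-\sqrt x),\ e^{\frac1n\sum_{j\geq2}|y_j|}\phi(y+\sqrt x)\right){\rm d}y .
\end{align*}
The two weights are bounded in $L^2$. By the law of large numbers, they converge in $L^1$ to $1$ and $e^{\sqrt{2/\pi}}$. Hence $M(1-\Pe)$ converges pointwise to the function $\Omega$ of \eqref{eq:line}, for the points $\pm1$ with unequal weights. By \eqref{eq:omega1}, $\Omega'$ is positive and tends to zero as $x\to0$. Thus $\Omega$ is not concave, and $\Pe$ is not convex for large $n$.

\end{document}
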